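# MAP Estimation with Denoisers beyond Log-Concavity: Annealing Converges to Local Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many image restoration algorithms call a denoiser at noise levels that decrease to zero. Existing proofs that such schemes reach a Maximum a Posteriori (MAP) estimator assume a smooth, positive, log-concave prior. We remove these assumptions for a large class of priors, which contains degenerate Gaussian mixtures, total variation priors and the laws of ReLU generative networks. For almost every linear perturbation of the data term and almost every initialisation, bounded iterates converge to a limit of strict local maximisers of the smoothed posteriors. This point is a strict local MAP estimator whenever the prior is smooth or weakly log-concave near it, in any intrinsic dimension. In the smooth case the error is $O(k^{-a})$, where any $a<1$ can be chosen through the noise schedule. For denoising, no perturbation is needed for almost every observation. The analysis extends to curved manifolds and to learned gradient-step denoisers.

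## 1 Introduction

An inverse problem asks for an image $x\in\mathbb R^d$ given a degraded observation $y$. With a negative log-likelihood $f$ and a prior density $p$, the MAP estimator solves
$$\operatorname*{arg\,min}_{x\in\mathbb R^d}\ f(x)-\ln p(x).\tag{MAP}$$
A diffusion model does not provide $p$. It approximates the denoisers
$$\mathrm{MMSE}_\sigma(z)=\mathbb E[X\mid X+\sigma\varepsilon=z],$$
where $X$ follows the prior and $\varepsilon\sim\mathcal N(0,I)$. The natural strategy is to anneal, that is, to optimise with $\mathrm{MMSE}_\sigma$ while $\sigma$ decreases to zero.

Pesme et al. [20] justified this strategy for denoising with their MMSE Averaging recursion. Lagier et al. [15] obtained a single-loop version for general convex data terms. Both works assume that $-\ln p$ is finite and convex with a bounded third derivative. Image priors are usually modelled as multimodal and low-dimensional, and both of these cases are left open in [20].

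Without convexity, neither stationarity nor convergence of the sequence settles the question, since the limit could be a saddle point. The standard arguments against saddle points do not apply either. The smoothed objectives may have no finite limit, their curvatures diverge at several different speeds, and distinct critical points can merge as $\sigma\to0$.

**Our contribution: annealing selects modes.** We study the recursion
$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)-\frac{\alpha_k}{\sigma_k^2}\big(x_k-\mathrm{MMSE}_{\sigma_k}(x_k)\big),\tag{Annealed Descent}$$
with $\alpha_k\asymp\sigma_k^2\asymp k^{-a}$ and $0<a<1$. It calls the denoiser once per step and injects no noise.

> For every piecewise Gaussian prior, with or without a density, bounded iterates generically converge to a limit of strict local maximisers of the smoothed posteriors (Theorem 1). If the prior is regular at this limit, the limit is a strict local MAP estimator. If the prior is smooth there, then
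> $$\|x_k-x_\infty\|=O(k^{-a}).$$

Theorem 2 gives the same rate on compact analytic manifolds, for a start within the reach at a small enough noise level. Both results follow from a general theorem on annealed gradient descent (Theorem 3), which also covers learned denoisers. The optimality we prove is local, and the constants in our rates are not explicit.

## 2 Related Works

Plug-and-Play [25] and Regularisation by Denoising [22] insert a denoiser into an optimisation scheme. At a fixed noise level, gradient-step denoisers give convergence to a critical point of a surrogate objective [10].

Hurault [9] treats annealed schedules without convexity. His noise level decreases to a positive floor, and he obtains stationarity and, for fast schedules, convergence to a critical point at that floor. He leaves open which stationary points annealing selects. Park et al. [19] prove saddle avoidance at a fixed noise level for a stochastic scheme. Their annealing analysis is staged and assumes a continuously differentiable log-prior. On smooth manifolds, Kharitenko et al. [13] and Zhang et al. [26] use the denoiser as an approximate projection. They obtain Riemannian stationarity for $f$ alone, so the prior density does not enter their target problem.

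Saddle avoidance is known for a fixed smooth objective [16], including with vanishing step sizes [18]. Swenson et al. [24] handle a diverging quadratic penalty. For a fixed nonsmooth tame objective, generic linear perturbations simplify the critical points [8], and stochastic subgradient descent then converges to minimisers [23]. We borrow the use of generic perturbations from these works. Our objectives vary with time and may degenerate in an arbitrary tame manner.

Our auxiliary Lyapunov estimate builds on Kurdyka's length argument [14] and on talweg curves [1]; see also [4, 11]. The change of variables in Step 2 of the proof is Minty's [17]. Step 3 uses the classical idea of an indefinite quadratic Lyapunov function. Tameness of Gaussian integrals is studied in [12], and our reduction to facets is in the spirit of Plackett [21].

## 3 Main Result: Convergence Towards Local MAP Estimators

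### 3.1 From Annealed Denoising to Gradient Descent

Let $\mu$ be the prior, a probability measure on $\mathbb R^d$. Let $p_\sigma$ be the density of $\mu*\mathcal N(0,\sigma^2I)$ and put $F_\sigma=f-\ln p_\sigma$. Tweedie's identities read
$$\mathrm{MMSE}_\sigma(x)=x+\sigma^2\nabla\ln p_\sigma(x),\qquad-\nabla^2\ln p_\sigma(x)=\frac I{\sigma^2}-\frac{\mathrm{Cov}(X\mid X+\sigma\varepsilon=x)}{\sigma^4}.\tag{1}$$
As observed in [20, 15], the recursion is therefore $x_{k+1}=x_k-\alpha_k\nabla F_{\sigma_k}(x_k)$. With $L$ a Lipschitz constant of $\nabla f$, we take
$$\sigma_k^2=\frac{\sigma_0^2}{(k+1)^a},\qquad\alpha_k=\frac{\theta}{L+\sigma_k^{-2}},\qquad0<a<1,\quad0<\theta<1.\tag{2}$$
We also allow $\theta=1$ when $\mu$ is not carried by an affine hyperplane, since the covariance in (1) is then positive definite. In both cases $\alpha_k\nabla^2F_{\sigma_k}\prec I$.

For $f(x)=\|x-y\|^2/(2\tau)$, $L=1/\tau$ and $\theta=1$, the recursion is MMSE Averaging:
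$$x_{k+1}=\frac{\tau\,\mathrm{MMSE}_{\sigma_k}(x_k)+\sigma_k^2\,y}{\tau+\sigma_k^2}.$$

### 3.2 Tame Priors and Their Modes

Throughout, *definable* means definable in the Pfaffian closure of the o-minimal structure $\mathbb R_{\rm an}$ [6, 7, 27]. This class contains semialgebraic functions, $\exp$, $\ln$, $\operatorname{erf}$, and restrictions of analytic functions to compact semialgebraic sets. It is closed under algebraic operations and composition.

**Assumption 1.** The function $f$ is definable and $C^2$, with $L$-Lipschitz gradient. It need not be convex.

**Assumption 2.** The prior is *tame*: the function $(x,\sigma)\mapsto p_\sigma(x)$ is definable.

Call $\mu$ *piecewise Gaussian* if it is a finite sum of image measures
$$T_\#\big(e^{-q(w)}\mathbf 1_P(w)\,dw\big),$$
where $P\subset\mathbb R^n$ is a polyhedron with nonempty interior, $T:\mathbb R^n\to\mathbb R^d$ is affine, and $q$ is a convex polynomial of degree at most two. The dimension $n\ge0$ may vary between terms.

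**Proposition 1.** *Every piecewise Gaussian prior is tame.*

This covers:

- Gaussian mixtures with possibly singular covariances, including empirical measures and spike-and-slab priors;
- the law of $G(Z)$, where $G$ is any ReLU network and $Z$ is Gaussian or uniform on a polytope, as for the generative priors of [2];
- densities proportional to $e^{-V}$, on $\mathbb R^d$ or on a box, where $V$ is an $\ell_1$, anisotropic total variation, Huber or ReLU-network energy.

For a prior without a density, modes are usually defined through small balls [5]. We use the local analogue with a Gaussian window.

**Definition 1.** A point $\bar x$ is a *persistent mode* if there are $c>0$ and $x_k^\star\to\bar x$ such that, for all large $k$,
$$\nabla F_{\sigma_k}(x_k^\star)=0,\qquad\nabla^2F_{\sigma_k}(x_k^\star)\succeq cI.$$

**Definition 2.** Let $\bar x\in\operatorname{supp}\mu$, and suppose that $\mu=e^{-V}\mathrm{vol}_M$ near $\bar x$, where $M$ has any dimension from $0$ to $d$.

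- The prior is *smooth at* $\bar x$ if $M$ is a $C^\infty$ submanifold without boundary through $\bar x$ and $V$ is $C^\infty$.
- The prior is *weakly log-concave at* $\bar x$ if $M$ is an affine subspace, $V:M\to(-\infty,\infty]$ is lower semicontinuous, and $V+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.

In either case we call the prior *regular at* $\bar x$. We call $\bar x$ a *strict local MAP estimator* if, for some $c>0$ and all $x\in M$ near $\bar x$,
$$(f+V)(x)\ge(f+V)(\bar x)+c\|x-\bar x\|^2.$$

For $M=\mathbb R^d$ this is a strict local solution of (MAP). Weak log-concavity allows convex kinks, boundaries and corners.

### 3.3 Convergence of the Annealed Descent Iterates

We say that a statement holds *generically* if, for Lebesgue-almost every $b\in\mathbb R^d$, it holds with $f$ replaced by $f-\langle b,\cdot\rangle$, for almost every $x_0$.

**Theorem 1 (Convergence to a local MAP estimator).** *Under Assumptions 1 and 2, with the schedule (2), the following holds generically. If the iterates are bounded, they converge to a point $x_\infty\in\operatorname{supp}\mu$, and:*

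1. *$x_\infty$ is a persistent mode;*
2. *if $\mu$ is regular at $x_\infty$, then $x_\infty$ is a strict local MAP estimator;*
3. *if $\mu$ is smooth at $x_\infty$, then $\|x_k-x_\infty\|=O(k^{-a})$.*

*The iterates are always bounded when $\mu$ has bounded support.*

**Comment on genericity.** Let $f(x)=\|Ax-y\|^2/(2\tau)$ with $A$ injective. Then $y$ enters only through $b=A^\top y/\tau$, and $A^\top$ is surjective. The theorem thus holds for almost every observation, with no perturbation. This includes the proximal problem of [20]. For other data terms, an arbitrarily small random linear term suffices. Some genericity is unavoidable, since an inflection point such as that of $x^3$ attracts an open set under gradient descent.

**Comparison with the log-concave theory.** The rate in item 3 approaches the $\tilde O(1/k)$ rate of [20] as $a\to1$. The schedule requires no knowledge of the prior. If $\mu$ is log-concave and $f$ is convex, item 2 gives the global MAP estimator. This applies to total variation priors on a box, which the smoothness assumptions of [20, 15] exclude.

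**Sketch of proof.** For generic $b$, the points where $\nabla F_\sigma$ is small form finitely many branches, each parametrised by the value of the gradient. These parametrisations have bounded derivatives even though the Hessians diverge.

The main difficulty is that branches can merge as $\sigma\to0$, so the iterates might jump between them forever. We rule this out by repeated rescaling. If the iterates follow a definable curve within distance $R_k$, we zoom in by $1/R_k$ and find another curve that they follow within $O(R_kk^{-(1-a)/3})$. After finitely many rounds, they are confined to a single branch.

We then compare two trajectories on the same branch. An indefinite quadratic form in the difference of their gradients decreases to zero. On a saddle branch, this restricts the initial points to a null set.

**Extension to curved manifolds.** Let $M$ be a compact real-analytic submanifold without boundary, and let $\mu=e^{-V}\mathrm{vol}_M$ with $V$ analytic. Take a finite $\rho>0$ at most the reach of $M$, so that points of $U=\{\operatorname{dist}(\cdot,M)<\rho\}$ have a unique nearest point in $M$. Put
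$$H_\sigma(x)=-\sigma^2\ln\int e^{-\|x-u\|^2/(2\sigma^2)}d\mu(u)+\sigma^2\big(f(x)-\inf_Uf\big).$$

**Theorem 2 (Convergence on a manifold).** *Under Assumption 1, with the schedule (2), the following holds generically. If $x_0\in U$ and $H_{\sigma_0}(x_0)<\rho^2/2$, the iterates converge at rate $O(k^{-a})$ to a strict local MAP estimator on $M$.*

Since $H_\sigma\to\frac12\operatorname{dist}(\cdot,M)^2$ as $\sigma\to0$, every $x_0\in U$ meets the condition when $\sigma_0$ is small enough.

## 4 From Exact Denoisers to General Annealed Objectives

Call a sequence $(F_k)$ of $C^2$ functions on $\mathbb R^d$ *nearly definable* on an open set $U$ if the following holds. For each compact $K\subset U$ there is a definable family $(E_s)$ of $C^2$ functions on $\mathbb R^d$, indexed by large real $s$, such that $F_k-E_k$ and its first two derivatives are $O(k^{-10})$ uniformly on $K$.

**Theorem 3 (Annealed gradient descent selects minimisers).** *Let $(F_k)$ be nearly definable on $U$. Let $(\alpha_s)$ be positive, bounded and definable, with $1/\alpha_s=O(s^a)$ for some $a\in(0,1)$. Assume $\alpha_k\nabla^2F_k\prec I$ on $\mathbb R^d$ for all $k\ge0$. For almost every $b$ and almost every $x_0$, if the sequence*
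$$x_{k+1}=x_k-\alpha_k(\nabla F_k(x_k)-b)$$
*stays in a compact subset of $U$, then it converges to a point $x_\infty$. Moreover, there are $c>0$ and $x_k^\star\to x_\infty$ such that, for large $k$,*
$$\nabla F_k(x_k^\star)=b,\qquad\nabla^2F_k(x_k^\star)\succeq cI.$$
*If $\|x_k^\star-x_\infty\|=O(k^{-\beta})$ with $0<\beta\le2$, then $\|x_k-x_\infty\|=O(k^{-\beta})$.*

The functions $F_k$ need not converge, and their Hessians need no lower bound.

**Learned denoisers.** Consider $D_\sigma=\mathrm{Id}-\sigma^2\nabla R_\sigma$, where $R_\sigma(x)$ is a network that is $C^2$ in $x$ and definable in $(x,\sigma)$. Affine, softplus, SiLU, GELU and softmax layers are all admissible, provided $\sigma$ enters through a definable embedding. Suppose that $\sigma^2\nabla^2R_\sigma\preceq CI$ for some $C>0$. Then Theorem 3 applies to $F_k=f+R_{\sigma_k}$ with $\alpha_k=\theta/(L+C\sigma_k^{-2})$ and $\theta<1$. Bounded iterates generically converge to a persistent mode of the learned model, however the network was trained.

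## 5 Two Illustrative Examples

**The choice $a<1$.** Our proof does not cover the schedule $a=1$ of [20]. That schedule can be arbitrarily slow without log-concavity. Take $\mu=\frac12\mathcal N(-m,1)+\frac12\mathcal N(m,1)$ and $f(x)=x^2/(2\tau)$. The origin is critical for every $F_\sigma$, and
$$F_\sigma''(0)=\kappa+O(\sigma^2),\qquad\kappa=1/\tau+1-m^2.$$
With $\sigma_k^2=\tau/(k+1)$ and $\theta=1$, the linearised error is multiplied by $1-\tau\kappa/k+O(k^{-2})$ at step $k$. It decays like $k^{-\tau\kappa}$, and $\kappa>0$ can be arbitrarily small.

**Persistent modes at irregular points.** On $[-1,1]^2$, let $p\propto e^{-V}$ with
$$V(x)=\min\{|x_1|+|x_2|,\ N|x_2|-x_1\},\qquad f(x)=\tfrac12\|x-y\|^2.$$
By homogeneity of $V$, the function $\sigma^{-1}F_\sigma(\sigma w)$ converges in $C^2_{\rm loc}$, up to additive constants, to $\mathbb E\,V(w+\varepsilon)-\langle y,w\rangle$. For large $N$ and small $y$, this limit is $C^2_{\rm loc}$-close to $\mathbb E\|w+\varepsilon\|_1$, so it has a nondegenerate local minimum. Hence $0$ is a persistent mode. Yet $f+V$ decreases from $0$ along the positive $x_1$-axis. Regularity is therefore needed to identify persistent modes with local MAP estimators.

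## 6 Conclusion

For a large class of multimodal and singular priors, single-loop annealed denoising generically converges to a mode. At regular points this mode is a strict local MAP estimator, and at smooth points the rate nearly matches the log-concave rate of [20].

Several questions remain. We have no explicit finite-time constants, and we do not treat the endpoint $a=1$ or denoisers that are not gradient fields. It would also be useful to identify conditions under which the selected mode is global.

---

**Organisation of the appendix.** Appendix A proves Theorem 3, Proposition 1, and Theorems 1 and 2. Appendix B proves the two lemmas on definable families stated in Appendix A.1.

## A Proofs of Proposition 1 and Theorems 1 to 3

### A.1 Preliminary results

We use the following standard facts [6, 7].

- Limits, derivatives and infima of definable functions are definable. A definable family of nonempty sets has a definable selection.
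- A definable function of one variable is piecewise $C^1$ and monotone. In a definable family the number of pieces is uniformly bounded. The finite members of a definable family of sets have uniformly bounded cardinality.
- A definable function on an open subset of $\mathbb R^n$ is $C^1$ outside a relatively closed definable set of dimension less than $n$. Such a set is Lebesgue-null.
- For a nonempty definable set $S$, $\dim(\bar S\setminus S)<\dim S$. The values at which a definable map on $S$ has an infinite fibre form a set of dimension less than $\dim S$.

We also use Speissegger's theorem [27]: if $u$ is $C^1$ on a connected open definable set $\Omega$ and $\nabla u(x)=\Theta(x,u(x))$, with $\Theta$ definable and $C^1$ on $\Omega\times\mathbb R$, then $u$ is definable.

A *definable sequence* is the restriction of a definable function to large integers. A real definable sequence is eventually monotone, which has two consequences.

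**(P1)** A bounded definable sequence converges, and its increments are $O(1/k)$. Indeed, the absolute increments of each coordinate are summable and eventually monotone.

**(P2)** A definable sequence that is bounded above along a subsequence is bounded above.

We also need an elementary lifting property.

**(P3)** Let $Y$ be $C^1$ on the ball of centre $g$ and radius $r$, with $\|DY^{-1}\|\le C$. If $C\|w-Y(g)\|<r$, then $w=Y(g')$ for some $g'$ with $\|g'-g\|\le C\|w-Y(g)\|$. To see this, solve $\dot h=DY(h)^{-1}(w-Y(g))$ on $[0,1]$ from $h(0)=g$.

**Lemma 1 (Branches).** *Let $B\subset\mathbb R^d$ be bounded, open and definable, and let $(E_s)$ be a definable family of $C^2$ functions. For almost every $b$ there are $r,s_0>0$ and finitely many definable $C^1$ maps $(g,s)\mapsto X^i_s(g)$ on $\{\|g\|<r\}\times(s_0,\infty)$ such that:*

1. *the points $X_s^i(g)$ are distinct, and they are all the solutions in $B$ of $\nabla E_s(x)=b+g$;*
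2. *$X^i_s$ and $J^i_s:=DX^i_s=\nabla^2E_s(X_s^i)^{-1}$ are bounded and Lipschitz in $g$, uniformly in $s$;*
3. *$X^i_{k+1}-X^i_k$ and $J^i_{k+1}-J^i_k$ are $O(1/k)$, uniformly in $g$.*

**Lemma 2 (Lyapunov estimate).** *Let $Z\subset\mathbb R^d$ be compact and definable, and let $(\Phi_s)$ be a definable family of $C^1$ functions on $\mathbb R^d$. Let $z_k\in Z$ be such that $G_k=\|\nabla\Phi_k(z_k)\|$ is bounded and, for large $k$,*
$$\Phi_k(z)\le\Phi_k(z_k)-\tfrac12G_k^2+\|z-z_{k+1}\|^2+Ck^{-2}\qquad\text{for all }z\in Z.\tag{3}$$
*Then there are $c,C'>0$ and a uniformly bounded definable family of $s$-Lipschitz functions $\varphi_s:\mathbb R\to\mathbb R$ such that $W_k=\varphi_k(\Phi_k(z_k))$ satisfies, for large $k$,*
$$W_{k+1}\le W_k-cG_k+C'/k.\tag{4}$$

### A.2 Proof of Theorem 3

Every compact subset of $U$ lies in a finite union $B$ of open rational balls with $\bar B\subset U$. There are countably many such sets. We may therefore fix $B$ and consider only trajectories whose closure lies in $B$.

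Let $(E_s)$ approximate $(F_k)$ on $\bar B$. Fix $b$ as in Lemma 1, and subtract $\langle b,\cdot\rangle$ from both families. With $g_k=\nabla E_k(x_k)$, the recursion becomes
$$x_{k+1}=x_k-\alpha_kg_k+e_k(x_k),\qquad e_k=\alpha_k\nabla(E_k-F_k),\tag{5}$$
where $e_k$ and $De_k$ are $O(k^{-10})$ on $B$.

For large $k$ we have $\alpha_k\nabla^2E_k\preceq\frac43I$ on $B$. Every eigenvalue of $J_k^i(g)$ is thus negative or at least $3\alpha_k/4$, so
$$\big\|\big(J_k^i(g)-\tfrac{\alpha_k}2I\big)^{-1}\big\|\le4/\alpha_k.\tag{6}$$

#### Step 1: the iterates follow a definable curve

We show that there is a bounded definable sequence $(\xi_k)$ with
$$x_k=\xi_k+O(k^{-3}).\tag{7}$$
Put $\delta=(1-a)/3$. Suppose that $x_k=\xi_k+O(R_k)$, where $\xi$ is bounded and definable, $R_k=k^{-n\delta}$ and $n\delta<3$. This holds for $n=0$ with $\xi=0$. It suffices to obtain the same estimate for $n+1$ with a new curve.

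*Rescaling.* Define
$$z_k=\frac{x_k-\xi_k}{R_k},\qquad u_k=\frac{\xi_k-\xi_{k+1}}{\alpha_k},\qquad\Phi_k(z)=\frac{\alpha_k}{R_k^2}\big(E_k-\langle u_k,\cdot\rangle\big)(\xi_k+R_kz).$$
By (P1), $u_k=O(k^{a-1})$ tends to zero. For $n=0$ let $Z=\bar B$. For $n\ge1$ let $Z$ be a closed ball containing all $z_k$. In both cases $\xi_k+R_kZ\subset\bar B$ for large $k$.

Define $\hat\Phi_k$ in the same way with $F_k$ in place of $E_k$. Then $\nabla^2\hat\Phi_k\preceq I$, and direct substitution gives
$$z_k-\nabla\hat\Phi_k(z_k)=\frac{R_{k+1}}{R_k}z_{k+1}=z_{k+1}+O(1/k).$$
The quadratic upper bound at $z_k$ therefore reads
$$\hat\Phi_k(z)\le\hat\Phi_k(z_k)-\tfrac12\|\nabla\hat\Phi_k(z_k)\|^2+\tfrac12\big\|z-\tfrac{R_{k+1}}{R_k}z_{k+1}\big\|^2.$$
On $Z$, the difference $\Phi_k-\hat\Phi_k$ and its gradient are $O(k^{-4})$. Hence
$$G_k=\frac{\alpha_k}{R_k}\|g_k-u_k\|=\|z_{k+1}-z_k\|+O(1/k)\tag{8}$$
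is bounded, and (3) holds. Let $\varphi_k$ and $W_k$ be given by Lemma 2.

*Good times.* Call $k$ good if $G_k\le k^{\delta-1}$. Since $W$ is bounded, (4) gives $\sum_{m=k}^{2k}G_m=O(1)$. So there are infinitely many good times, and consecutive ones $k<l$ satisfy
$$l-k=O(k^{1-\delta}).\tag{9}$$
At a good time, (8) gives $\|g_k-u_k\|=O(R_kk^{-2\delta})$. For large good $k$ we thus have $\|g_k\|<r$, and $x_k=X^i_k(g_k)$ for a unique index $i$.

For each $i$, introduce the definable sequences
$$\zeta_k^i=\frac{X_k^i(u_k)-\xi_k}{R_k},\qquad w_k^i=\varphi_k(\Phi_k(\zeta^i_k)).$$
The function $g\mapsto(E_k-\langle u_k,\cdot\rangle)(X^i_k(g))$ has gradient $J_k^i(g)(g-u_k)$. At a good time with index $i$, it follows that
$$|\Phi_k(z_k)-\Phi_k(\zeta_k^i)|=O(G_k^2/\alpha_k)=O(k^{-1-\delta}).$$
Since $X^i_k$ is uniformly Lipschitz and $\varphi_k$ is $k$-Lipschitz, at such a time
$$z_k=\zeta_k^i+O(k^{-2\delta}),\qquad W_k=w^i_k+O(k^{-\delta}).\tag{10}$$

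*Transitions between branches.* Call an index recurrent if it occurs at infinitely many good times. Call a transition $i\to j$ recurrent if it occurs for infinitely many pairs of consecutive good times. Eventually only recurrent indices and transitions occur. Consequently, any two recurrent indices are joined in both directions by chains of recurrent transitions.

For recurrent $i$, the sequence $\zeta^i$ is bounded by (10) and (P2). The sequence $w^i$ is bounded too. By (P1) and (9), both vary by $O(k^{-\delta})$ between consecutive good times.

Let $k<l$ be large consecutive good times with indices $i$ and $j$. Summing (4) and using (10) gives
$$0\le c\sum_{m=k}^{l-1}G_m\le w^i_k-w^j_k+O(k^{-\delta}).\tag{11}$$
By (P2), $k^\delta(w^j_k-w^i_k)$ is bounded above for every recurrent transition $i\to j$. Summing along chains shows that $|w^i_k-w^j_k|=O(k^{-\delta})$ for all recurrent $i,j$. Now (11), (8) and (9) give
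$$\|z_m-z_k\|=O(k^{-\delta})\qquad\text{for }k\le m\le l.\tag{12}$$
Taking $m=l$ and using (10) and (P2), we obtain $\|\zeta^i_k-\zeta^j_k\|=O(k^{-\delta})$ for every recurrent transition. Chains extend this to all recurrent $i,j$.

Fix one recurrent $i$. Then (10) and (12) give $z_m=\zeta^i_m+O(m^{-\delta})$ for all large $m$, that is,
$$x_m=X_m^i(u_m)+O(m^{-(n+1)\delta}).$$
The sequence $X_m^i(u_m)$ is bounded and definable. This completes the induction and proves (7).

#### Step 2: the iterates settle on one branch

From now on $\xi$ satisfies (7), and $u_k=(\xi_k-\xi_{k+1})/\alpha_k\to0$. By (P1), $x_k$ converges to some $x_\infty\in B$, and $x_{k+1}-x_k=O(1/k)$. Equation (5) and (P1), applied to $u$, give
$$g_k=u_k+O(k^{-2})\to0,\qquad g_{k+1}-g_k=O(1/k).\tag{13}$$
Thus every late iterate lies on a branch.

Suppose that $x_k=X^i_k(g_k)$ with $k$ large. By Lemma 1 and (13),
$$\|X^i_{k+1}(g_{k+1})-x_{k+1}\|=O(1/k).$$
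Apply (P3) and (6) to $Y(g)=X^i_{k+1}(g)-\frac12\alpha_{k+1}g$. This gives $g'=g_{k+1}+O(k^{a-1})$ such that
$$X^i_{k+1}(g')-\tfrac12\alpha_{k+1}g'=x_{k+1}-\tfrac12\alpha_{k+1}g_{k+1}.$$
So $X^i_{k+1}(g')$ and $x_{k+1}$ have the same image under $\mathrm{Id}-\frac12\alpha_{k+1}\nabla E_{k+1}$. For large $k$, both points lie in a fixed ball around $x_\infty$ contained in $B$. On that ball this map has symmetric Jacobian $\succeq I/3$, so it is injective. Hence $x_{k+1}=X_{k+1}^i(g')$ lies on branch $i$ as well.

#### Step 3: saddle branches attract a null set

Fix a branch and omit its index. The matrices $J_s(g)$ are symmetric, invertible and continuous in $(g,s)$, so their signature is constant. Suppose that they have a negative eigenvalue.

For positive integers $D$ and $K$, let $\mathcal S$ be the set of values $g_K$ of all trajectories that satisfy $g_k\to0$ and, for every $k\ge K$,
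$$x_k=X_k(g_k),\qquad\|g_k\|\le r/2,\qquad\|g_{k+1}-g_k\|\le D/k.$$
We show that $\mathcal S$ is null when $K$ is large in terms of $D$. In this step, the constants depend on $D$ and the branch, but not on the trajectories.

Put $T_k(g,\Delta)=X_{k+1}(g+\Delta)-X_k(g)-e_k(X_k(g))$. Equation (5) becomes
$$T_k(g_k,g_{k+1}-g_k)=-\alpha_kg_k.\tag{14}$$
For $\|g\|\le r/2$ and $\|\Delta\|\le D/k$, Lemma 1 gives
$$\partial_gT_k=O(1/k),\qquad\partial_\Delta T_k=J_k(g)+O(1/k).$$
Take two such trajectories, with gradients $g_k$ and $\tilde g_k$. Set
$$\gamma_k=\tilde g_k-g_k,\qquad\Gamma_k=\|\gamma_k\|+\|\gamma_{k+1}\|,\qquad\Lambda_k=J_k(g_k)-\tfrac12\alpha_kI.$$
Subtracting the two instances of (14) gives $J_k(g_k)(\gamma_{k+1}-\gamma_k)=-\alpha_k\gamma_k+O(\Gamma_k/k)$. Equivalently,
$$\Lambda_k(\gamma_{k+1}-\gamma_k)=-\tfrac12\alpha_k(\gamma_{k+1}+\gamma_k)+O(\Gamma_k/k).\tag{15}$$
Since $k\alpha_k\to\infty$, (6) and (15) imply, for large $k$,
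$$\|\gamma_{k+1}-\gamma_k\|\le2\|\gamma_{k+1}+\gamma_k\|+\Gamma_k/4.$$
Also $\Gamma_k\le\|\gamma_{k+1}-\gamma_k\|+\|\gamma_{k+1}+\gamma_k\|$. Hence $\|\gamma_{k+1}+\gamma_k\|\ge\Gamma_k/4$.

Let $q_k=\langle\gamma_k,\Lambda_k\gamma_k\rangle$. By Lemma 1 and (P1), $\Lambda_{k+1}-\Lambda_k=O(1/k)$. For $K$ large and all $k\ge K$, (15) then gives
$$\begin{aligned}q_{k+1}-q_k&=\langle\gamma_{k+1}+\gamma_k,\Lambda_k(\gamma_{k+1}-\gamma_k)\rangle+O(\Gamma_k^2/k)\\&\le-\frac{\alpha_k}{32}\Gamma_k^2+O(\Gamma_k^2/k)\le0.\end{aligned}$$
Since $q_k\to0$, we conclude that $q_K\ge0$. In particular,
$$\langle\tilde g-g,J_K(g)(\tilde g-g)\rangle\ge0\qquad\text{for all }g,\tilde g\in\mathcal S,$$
and by continuity the same holds on $\bar{\mathcal S}$. As $J_K(g)$ has a negative eigenvalue, $\bar{\mathcal S}$ misses an open cone with vertex at each of its points. By the Lebesgue density theorem, it is null.

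The Lipschitz image $X_K(\mathcal S)$ is also null. The map $x_0\mapsto x_K$ is a local $C^1$ diffeomorphism, because $I-\alpha_k\nabla^2F_k\succ0$ for every $k$. So the corresponding initial points form a null set. By Step 2, the countable union over saddle branches, $D$ and large $K$ contains every initial point whose trajectory settles on a saddle branch.

#### Step 4: minimisers and rate

Every remaining trajectory settles on a branch with $0\prec J_k\preceq CI$. On this branch, $\nabla^2F_k\succeq I/(2C)$ for large $k$. Moreover,
$$\nabla F_k(X_k(g))=g-\nabla(E_k-F_k)(X_k(g)).$$
By Brouwer's theorem, this vanishes at some $g_k^\star=O(k^{-10})$. Put $x_k^\star=X_k(g_k^\star)$. By (13),
$$\|x_k-x_k^\star\|=O(\|u_k\|+k^{-2})\to0.\tag{16}$$

Finally, assume $x_k^\star-x_\infty=O(k^{-\beta})$ with $\beta\le2$. Suppose that $\xi_k-x_\infty=O(k^{-\nu})$, which holds for $\nu=0$. Applying (P1) to $k^\nu(\xi_k-x_\infty)$ gives $u_k=O(k^{-\nu-(1-a)})$. By (7) and (16), $\nu$ can be replaced by $\min\{\beta,\nu+1-a\}$. Finitely many repetitions reach $\beta$. ∎

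### A.3 Proof of Proposition 1

For a polyhedron $P\subset\mathbb R^n$ with nonempty interior, let
$$\mathcal I_P(Q,v)=\int_Pe^{-\frac12w^\top Qw+v^\top w}\,dw.$$
This function is smooth on the convex open set $\{Q\succ0\}\times\mathbb R^n$. We prove by induction on $n$ that it is definable there. The case $n=0$ is trivial.

The divergence theorem gives
$$v\,\mathcal I_P-Q\nabla_v\mathcal I_P=\sum_{S}\nu_S\int_Se^{-\frac12w^\top Qw+v^\top w}\,d\mathrm{vol}_S(w),$$
where $S$ ranges over the facets and $\nu_S$ is the outer unit normal. Parametrise each facet isometrically. The induction hypothesis then shows that the right-hand side is definable, and it is smooth.

Thus $\nabla_v\mathcal I_P$ is an affine function of $\mathcal I_P$ with smooth definable coefficients. Differentiating again shows the same for $\nabla_v^2\mathcal I_P$. Each derivative $\partial_{Q_{ij}}\mathcal I_P$ is a constant multiple of $\partial_{v_i}\partial_{v_j}\mathcal I_P$. Speissegger's theorem therefore applies, which completes the induction.

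For $Q\succeq0$, monotone convergence gives $\mathcal I_P(Q,v)=\lim_{t\downarrow0}\mathcal I_P(Q+tI,v)$. So $\mathcal I_P$ is also definable on the part of $\{Q\succeq0\}$ where it is finite. Finally, $p_\sigma(x)$ is a finite sum of terms $e^{h}\,\mathcal I_P(Q,v)$, where $h$, $Q\succeq0$ and $v$ are definable functions of $(x,\sigma)$. ∎

### A.4 Proofs of Theorems 1 and 2

We absorb the linear perturbation into $f$.

**Proof of Theorem 1.** Apply Theorem 3 with $U=\mathbb R^d$ and $E_k=F_k=F_{\sigma_k}$. This gives convergence and item 1. We keep the notation $x_k^\star=X_k(0)$ from its proof.

*Boundedness.* Let $\lambda_k=\alpha_k/\sigma_k^2\le1$. Then
$$x_{k+1}=(1-\lambda_k)x_k+\lambda_k\big(\mathrm{MMSE}_{\sigma_k}(x_k)-\sigma_k^2\nabla f(x_k)\big).$$
If $\mu$ has bounded support, the denoiser is uniformly bounded. Once $L\sigma_k^2\le1/2$, we get
$$\|x_{k+1}\|\le(1-\lambda_k/2)\|x_k\|+C\lambda_k\le\max\{\|x_k\|,2C\}.$$

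*The limit lies in the support.* By (1), the first- and second-order conditions at $x_k^\star$ show that the conditional law of $X$ has mean $x_k^\star+O(\sigma_k^2)$ and covariance $O(\sigma_k^2)$. Hence $\operatorname{dist}(x_k^\star,\operatorname{supp}\mu)=O(\sigma_k)$.

*Smooth points.* Let $\pi$ be the nearest-point projection onto $M$. For $x$ near $x_\infty$, the function $u\mapsto\|x-u\|^2$ has a unique minimum on $\operatorname{supp}\mu$, at $\pi(x)$, and this minimum is nondegenerate on $M$. Laplace's method with parameters gives, for every $N$,
$$-\ln p_\sigma(x)=\frac{d-\dim M}2\ln(2\pi\sigma^2)+\frac{\operatorname{dist}(x,M)^2}{2\sigma^2}+\sum_{j<N}\sigma^{2j}V_j(x)+O(\sigma^{2N}).\tag{17}$$
The expansion holds locally uniformly together with its $x$-derivatives. The $V_j$ are smooth, and $V_0=V$ on $M$.

Put $h=f+V_0$ and $n_k=x_k^\star-\pi(x_k^\star)$. Stationarity reads
$$n_k/\sigma_k^2+\nabla h(x_k^\star)=O(\sigma_k^2).$$
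Since $n_k$ is normal to $M$, it follows that
$$n_k=O(\sigma_k^2),\qquad n_k/\sigma_k^2\to-\nabla h(x_\infty),\qquad\operatorname{grad}_Mh(\pi(x_k^\star))=O(\sigma_k^2).\tag{18}$$

Let $\mathrm{II}$ be the second fundamental form, and define $S_n$ by $\langle S_nv,w\rangle=\langle\mathrm{II}(v,w),n\rangle$. On the tangent space at $\pi(x_k^\star)$, the Hessian of $\frac12\operatorname{dist}^2$ at $x_k^\star$ equals $I-(I-S_{n_k})^{-1}=-S_{n_k}+O(\sigma_k^4)$. Passing to the limit in $\nabla^2F_{\sigma_k}(x_k^\star)\succeq cI$ gives, for $v$ tangent at $x_\infty$,
$$\nabla^2h(x_\infty)[v,v]+\langle\mathrm{II}(v,v),\nabla h(x_\infty)\rangle\ge c\|v\|^2.$$
The left-hand side is the Riemannian Hessian of $f+V$. So $x_\infty$ is a nondegenerate local minimiser on $M$. Nondegeneracy and (18) give $\|x_k^\star-x_\infty\|=O(\sigma_k^2)$. Theorem 3 with $\beta=a$ proves item 3.

*Weakly log-concave points.* Choose $R>0$ so that the representation of $\mu$ holds on the closed ball of radius $4R$ around $x_\infty$. Let $\|x-x_\infty\|\le R$. The ball of radius $R$ has positive mass and lies within $2R$ of $x$. The mass outside the ball of radius $4R$ lies at distance at least $3R$ from $x$. Discarding that mass therefore changes the covariance in (1) by $O(e^{-c/\sigma^2})$, uniformly in $x$.

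The remaining conditional law is $(\sigma^{-2}-\rho)$-strongly log-concave on $M$. By the Brascamp–Lieb inequality [3], its covariance is at most $(\sigma^{-2}-\rho)^{-1}I$. By (1), there is a fixed $t>0$ such that $\nabla^2F_{\sigma_k}\succeq-I/t$ on the ball of radius $R$, for large $k$.

Apply (P3) to $g\mapsto X_k(g)+tg$, whose Jacobian is $\succeq tI$. For large $k$, every $x$ in a small fixed neighbourhood of $x_\infty$ can be written as
$$x=X_k(g)+tg,\qquad\|g\|\le\|x-x_k^\star\|/t,$$
with $X_k(g)$ in the ball of radius $R$. The gradient at $X_k(g)$ is $g$, so the Hessian bound gives
$$F_{\sigma_k}(x)\ge F_{\sigma_k}(X_k(g))+\tfrac t2\|g\|^2.$$
For $\lambda\in[0,1]$ we have $\frac{d}{d\lambda}F_{\sigma_k}(X_k(\lambda g))=\lambda\langle g,J_k(\lambda g)g\rangle\ge0$. Also $\|x-x_k^\star\|\le(C+t)\|g\|$. Therefore, for a fixed $c'>0$,
$$F_{\sigma_k}(x)\ge F_{\sigma_k}(x_k^\star)+c'\|x-x_k^\star\|^2.\tag{19}$$

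Let $\tilde p_\sigma=(2\pi\sigma^2)^{(d-\dim M)/2}p_\sigma$. Upper semicontinuity of $e^{-V}$ gives
$$\limsup_k\tilde p_{\sigma_k}(x_k^\star)\le e^{-V(x_\infty)}.$$
The convex set $\operatorname{dom}V$ has positive measure in $M$, and hence nonempty interior in $M$. At interior points $x$ near $x_\infty$, continuity of $V$ gives $\tilde p_\sigma(x)\to e^{-V(x)}$. Passing to the limit in (19) yields
$$(f+V)(x)\ge(f+V)(x_\infty)+c'\|x-x_\infty\|^2$$
at these points. A lower semicontinuous convex function is continuous along segments in its domain, so the inequality extends to all of $\operatorname{dom}V$ near $x_\infty$. This proves item 2. ∎

**Proof of Theorem 2.** On $\bar U$ we have $H_\sigma\ge\frac12\operatorname{dist}(\cdot,M)^2$. Moreover, $H_\sigma$ is nondecreasing in $\sigma$ there, by monotonicity of $L^q(\mu)$ norms.

Up to an additive constant, $H_{\sigma_k}=\sigma_k^2F_{\sigma_k}$. Since $\alpha_k\nabla^2F_{\sigma_k}\preceq I$, we have $H_{\sigma_k}\le H_{\sigma_k}(x_k)$ on the whole segment $[x_k,x_{k+1}]$. If $x_k\in U$ and $H_{\sigma_k}(x_k)<\rho^2/2$, this segment cannot meet $\partial U$. By induction,
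$$\tfrac12\operatorname{dist}(x_k,M)^2\le H_{\sigma_k}(x_k)\le H_{\sigma_0}(x_0)<\rho^2/2.$$
The trajectory thus stays in a compact subset of $U$.

Within the reach, the nearest point is unique and nondegenerate, so (17) holds locally uniformly on all of $U$. The squared distance is analytic on $U$. So are the $V_j$, since the Laplace coefficients depend analytically on finitely many derivatives of the phase and amplitude at $\pi(x)$.

Given a compact $K\subset U$, truncate (17) at an order $N$ with $aN\ge10$. Multiply by a semialgebraic $C^2$ cutoff that equals one near $K$ and has compact support in $U$, and add $f$. The resulting family is definable, so $(F_{\sigma_k})$ is nearly definable on $U$.

Theorem 3 now gives convergence to a persistent mode. The arguments above for the support and for smooth points did not use Assumption 2, and they complete the proof. ∎

## B Controlling Definable Families as $s\to\infty$

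**Lemma 3.** *Let $(\mathcal A_s)$ be a uniformly bounded definable family of nonempty sets. For large $k$, every point of $\mathcal A_{k+1}$ is within $O(1/k)$ of a point of $\mathcal A_k$, with a uniform constant.*

*Proof.* Let $D(s)=\sup_{v\in\mathcal A_{s+1}}\operatorname{dist}(v,\mathcal A_s)$. Choose definably $v(s)\in\mathcal A_{s+1}$ with $\operatorname{dist}(v(s),\mathcal A_s)\ge D(s)/2$. Since $v(s-1)\in\mathcal A_s$, (P1) gives $D(k)\le2\|v(k)-v(k-1)\|=O(1/k)$. ∎

**Lemma 4.** *Let $\psi:\mathbb R^d\times(0,1)\to\mathbb R$ be bounded and definable. For almost every $b$ there are a ball $\Omega$ around $b$ and $t_0>0$ such that $\psi$ is $C^1$ on $\Omega\times(0,t_0)$ and $\nabla_v\psi(v,t)$ is bounded there.*

*Proof.* The function $\psi$ is $C^1$ outside a relatively closed definable set $S$ of dimension at most $d$. Since $\dim(\bar S\setminus S)<d$, almost every $b$ satisfies $(b,0)\notin\bar S$. For such $b$, the function is $C^1$ on some cylinder $\Omega\times(0,t_0)$.

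Off $S$, put $\chi=1/(1+\|\nabla_v\psi\|)$. The frontier of its graph has dimension at most $d$. For almost every $b$, the set of limit values of $\chi$ at $(b,0)$ is therefore finite. This set is also a decreasing intersection of compact intervals, because $\chi$ is continuous on small cylinders. So it is a single point $\chi_0(b)$.

On lines parallel to the coordinate axes, $\psi(\cdot,t)$ has a uniformly bounded number of monotone pieces. Hence $\int_Q\|\nabla_v\psi(v,t)\|\,dv$ is bounded in $t$ for every cube $Q$. Fatou's lemma gives $\chi_0>0$ almost everywhere, which is the required bound. ∎

**Proof of Lemma 1.** The finite fibres $\{x\in B:\nabla E_s(x)=v\}$ have uniformly bounded cardinality. Let $m(v,s)$ be this cardinality, with the value $-1$ for an infinite fibre. Let $x^i(v,s)$ be the $i$-th point of a finite fibre in lexicographic order, with the value $0$ when it is undefined. These finitely many functions are bounded and definable.

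Apply Lemma 4, with $t$ proportional to $1/s$, to $m$ and to the coordinates of the $x^i$. Apply it also to the arctangents of their partial derivatives in $v$, extended by zero where undefined.

For almost every $b$, the integer $m$ is then constant for $v$ near $b$ and $s$ large. It cannot equal $-1$, since for each $s$ the values with an infinite fibre form a set of dimension less than $d$. The maps $X_s^i(g)=x^i(b+g,s)$, for $1\le i\le m$, are jointly $C^1$ and have uniformly bounded first and second derivatives in $g$. Differentiating $\nabla E_s(X_s^i(g))=b+g$ gives the formula for $J_s^i$.

For item 3, apply Lemma 3 to the graphs $\{(g,X^i_s(g),J^i_s(g)):\|g\|<r\}$ and use the uniform Lipschitz bounds. ∎

**Proof of Lemma 2.** *Reparametrising the values.* Put $\Psi_s(z,t)=\Phi_s(z)-t^2$. For each value $w$ of $\Psi_s$ on $Z\times[0,1]$, choose definably a point $\omega_s(w)$ that minimises $\|\nabla\Psi_s\|$ on the corresponding compact level set. Define
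$$\ell_s(w)=\int_{-\infty}^w\|\omega_s'(v)\|_1\,dv,\qquad\varphi_s(w)=\int_{-\infty}^w\min\{\ell_s'(v),s\}\,dv,$$
where the first integrand is zero wherever $\omega_s'$ is undefined.

The coordinates of $\omega_s$ are bounded and have a uniformly bounded number of monotone $C^1$ pieces. So $\ell_s(w)$ is a sum of boundedly many absolute increments of these coordinates. It is therefore uniformly bounded and definable in $(s,w)$.

Splitting further according to the sign of $\ell_s'-s$ shows that $\varphi_s(w)$ is definable as well. The function $\varphi_s$ is uniformly bounded, nondecreasing and $s$-Lipschitz, and
$$|\varphi_s(w)-\varphi_s(w')|\le|\ell_s(w)-\ell_s(w')|.\tag{20}$$

Differentiating $\Psi_s(\omega_s(w))=w$ gives $1\le\|\nabla\Psi_s(\omega_s(w))\|\,\ell_s'(w)$ for all but finitely many values $w$. Compare $\omega_s(w)$ with the point $(z,\sqrt{\Phi_s(z)-w})$ on the same level. For $z\in Z$ and almost every $w\in[\Phi_s(z)-1,\Phi_s(z)]$, we obtain
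$$\ell_s'(w)\ge\frac1{\|\nabla\Phi_s(z)\|+2\sqrt{\Phi_s(z)-w}}.\tag{21}$$

*Changing the index.* Let $w=\Phi_{k+1}(z_{k+1})$. Lemma 3, applied to the sets $\{(z,\ell_s(\Phi_s(z))):z\in Z\}$, gives $z'\in Z$ with
$$z'=z_{k+1}+O(1/k),\qquad\ell_k(\Phi_k(z'))=\ell_{k+1}(w)+O(1/k).$$
Applied to the sets $\{(\ell_s(v),\varphi_s(v)):v\in\mathbb R\}$, it gives $w'$ with
$$\ell_k(w')=\ell_{k+1}(w)+O(1/k),\qquad\varphi_k(w')=\varphi_{k+1}(w)+O(1/k).$$
By (20), these relations imply $W_{k+1}=\varphi_k(\Phi_k(z'))+O(1/k)$.

*Descent.* Choose $\kappa\in(0,1/2]$ with $\kappa G_k^2\le1$ for all $k$, and let $v_k=\Phi_k(z_k)$. By (3),
$$\Phi_k(z')\le v_k-\kappa G_k^2+O(k^{-2}).$$
Since $\varphi_k$ is nondecreasing and $k$-Lipschitz,
$$W_{k+1}\le\varphi_k(v_k-\kappa G_k^2)+O(1/k).$$
By (21), $\varphi_k'\ge1/(3G_k+1/k)$ almost everywhere on $[v_k-\kappa G_k^2,v_k]$. Hence
$$W_k-\varphi_k(v_k-\kappa G_k^2)\ge\frac{\kappa G_k^2}{3G_k+1/k}\ge\frac\kappa3\Big(G_k-\frac1k\Big).$$
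The last two displays give (4). ∎
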